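# Hyperbolization of Partial Differential-Algebraic Equations of Constant Kronecker Structure via Linear Control Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study partial differential-algebraic equations (PDAEs) $E\partial_tx=\sum_jH_j\partial_jx$ with constant real coefficients, which may contain both constraints and gauge freedom. A hyperbolization is a square, strongly hyperbolic, first-order *differential* system, possibly with auxiliary unknowns, that generates the solutions of the PDAE up to gauge. Assume that the minimal indices and the nilpotent indices of the pencil $sE-\sum_j\xi_jH_j$ do not depend on $\xi\ne0$. We prove that a hyperbolization exists if and only if the Jordan part of this pencil is strongly hyperbolic and its characteristic polynomial depends polynomially on $\xi$. The second condition is automatic in the absence of nilpotent blocks. Earlier general constructions give pseudo-differential equations. Our proof passes to the explicitation of the PDAE and replaces a nonlocal feedback and output injection by differential dynamic compensators. For quasilinear systems of constant structure whose constraints satisfy propagation and compatibility identities, we show that a smooth symmetrizer of the Jordan part alone yields a differential hyperbolization and local existence on the torus.

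## 1. Introduction

Consider a linear partial differential-algebraic equation (PDAE)

$$\Delta:\quad E\,\partial_tx=H(\partial)x,\qquad H(\partial)=\sum_{j=1}^dH_j\partial_j,\tag{1}$$

where $x=x(t,\zeta)\in\mathbb R^n$, $\zeta\in\mathbb R^d$ and $E,H_j\in\mathbb R^{l\times n}$. The Fourier transform in $\zeta$ turns $\Delta$ into a family of DAEs, with pencils $sE-H(\xi)$. In their Kronecker canonical form (**KCF**), the underdetermined blocks describe gauge freedom, and the nilpotent and overdetermined blocks describe constraints. The Jordan part $J(\xi)$ describes the physical waves.

The usual way to solve (1), analytically or numerically, is to replace it by a square strongly hyperbolic system. One chooses evolution equations for the free variables, adds multiples of the constraints, and often introduces auxiliary fields. Examples are divergence cleaning [11], $\lambda$-systems [8], the Z4 system [6] and modified harmonic gauges [17]. These constructions use either the particular equations or a hyperbolic evolution system that is already known. The underlying question is whether hyperbolicity of the physical waves alone guarantees that such a formulation exists.

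Geroch [13] set up a general framework for constrained systems, in which a symmetric hyperbolization is a hypothesis. Hilditch and Richter [15] related the hyperbolicity of formulations of constrained Hamiltonian systems to that of their gauge and constraint subsystems. The closest results are due to Abalos and Reula [2] and to Abalos, Reula and Hilditch [3]. Both papers use the **KCF** and assume that $E$ is injective. The first characterizes, without a constant rank assumption, the existence of a hyperbolic reduction that may depend on $\xi$. The second constructs extensions with auxiliary fields, also in Fourier space. The resulting equations are pseudo-differential in general, and differential extensions are exhibited in examples. The distinction matters: a pseudo-differential formulation is nonlocal, so it does not by itself give a finite domain of dependence.

For ordinary DAEs, Chen and Respondek [9] introduced *explicitation*, which represents a DAE by a control system given up to feedback and output injection. They matched the **KCF** with the Morse form [20] and separated the *internal* properties of a DAE, which concern only its solutions, from the *external* ones. For a PDAE, gauge fixing is a feedback, adding constraints is an output injection, and auxiliary fields are the states of a dynamic compensator in the sense of [7]. The question above thus asks whether internal hyperbolicity can be made external by differential compensators.

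Our first aim is to answer it for PDAEs of *constant structure*, meaning that the non-Jordan blocks of the **KCF** are the same for all $\xi\neq0$. Theorem 4.1 states that a differential hyperbolization then exists exactly when $J$ is strongly hyperbolic and $\det(sI-J(\xi))$ is a polynomial in $(s,\xi)$. All four types of blocks are allowed, with any sizes, and the physical speeds may cross. The main new tool is a hyperbolic filter that cancels the denominator of a nonlocal feedback and leaves the physical waves unchanged. Our second aim is a version for quasilinear systems with propagated constraints and smoothly symmetrizable $J$ (Theorem 5.1).

Section 2 fixes the terminology and Section 3 defines hyperbolizations. The linear results, with examples showing the role of each condition, are in Section 4, and the quasilinear result is in Section 5. The proofs are collected in Section 6, and Section 7 concludes. The Appendix lists the facts about the **KCF** that we use.

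## 2. Preliminaries

| Symbol | Meaning |
|---|---|
| $\mathbb S$ | the unit sphere of $\mathbb R^d$ |
| $M(\xi)$, $M(\partial)$ | a *linear symbol* $\sum_j\xi_jM_j$ with real matrices $M_j$, and the operator $\sum_jM_j\partial_j$ |
| $M^+$ | the Moore–Penrose inverse of $M$ |
| $M^{-1}\mathscr B$ | the preimage of a subspace $\mathscr B$ |
| $\Delta_\xi$ | the pair $(E,H(\xi))$ |

**Definition 2.1 (hyperbolicity).** A family $T(\xi)$, $\xi\in\mathbb S$, of endomorphisms of Euclidean spaces is *strongly hyperbolic* if
$$\sup_{t\in\mathbb R,\ \xi\in\mathbb S}\|e^{itT(\xi)}\|<\infty .$$
An endomorphism $T$ of a smooth vector bundle over $\mathbb S$ is *smoothly symmetrizable* if it is self-adjoint for an inner product that depends smoothly on $\xi$.

The second property implies the first. For a linear symbol, the first is equivalent to $L^2$ well-posedness of $\partial_tU=T(\partial)U$; see [18].

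**Definition 2.2 (pole-free symbol).** A *pole-free symbol of degree $j$* is a quotient $P(\xi)/\phi(\xi)$. Here $\phi$ is a homogeneous polynomial that is positive for $\xi\ne0$, and $P$ is a real homogeneous polynomial matrix of degree $\deg\phi+j$.

For $\xi\ne0$, the Wong sequences of $\Delta_\xi$ are
$$\mathscr V_0=\mathbb R^n,\quad \mathscr V_{i+1}=H(\xi)^{-1}E\mathscr V_i,\qquad \mathscr W_0=0,\quad \mathscr W_{i+1}=E^{-1}H(\xi)\mathscr W_i .$$
Let $\mathscr V^*(\xi)$ and $\mathscr W^*(\xi)$ be their limits, and put $\mathscr R^*=\mathscr V^*\cap\mathscr W^*$. The space $\mathscr V^*$ consists of the consistent initial values, and it is the largest subspace $\mathscr M$ with $H\mathscr M\subseteq E\mathscr M$; see [5, 9]. We call $\mathscr R^*$ the *gauge subspace*.

**Definition 2.3 (internal dynamics).** The *internal dynamics* of $\Delta$ is the endomorphism $J(\xi)$ of $\mathscr V^*/\mathscr R^*$ given by
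$$J(\xi)[x]=[x'],\qquad\text{where }x'\in\mathscr V^*\text{ and }Ex'=H(\xi)x .$$
The quotient carries the quotient norm.

By (K2) of the Appendix, $J(\xi)$ is well defined and represents the Jordan part of $\Delta_\xi$. It is homogeneous of degree one in $\xi$.

**Definition 2.4 (constant structure).** The PDAE $\Delta$ has *constant structure* if the numbers and sizes of the blocks of types $L$, $N$ and $L^p$ in the **KCF** of $\Delta_\xi$ do not depend on $\xi\in\mathbb S$.

Nothing is assumed here about the eigenvalues or Jordan blocks of $J(\xi)$. Under constant structure, $\mathscr V^*$ and $\mathscr R^*$ are smooth bundles, as Section 6.1 shows.

## 3. Explicitation and hyperbolization of linear PDAEs

Put $q=\operatorname{rank}E$, $m=n-q$ and $p=l-q$. As in [9], constant changes of the equations and the unknowns give $x=(z,u)$ and
$$E=\begin{bmatrix}I_q&0\\0&0\end{bmatrix},\qquad H(\xi)=\begin{bmatrix}A(\xi)&B(\xi)\\C(\xi)&D(\xi)\end{bmatrix}.$$
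We work in these coordinates. The prolonged explicitation of $\Delta$ is the control system
$$\partial_tx=\mathbf A(\partial)x+\mathbf Bv,\qquad y=\mathbf C(\partial)x,$$
where
$$\mathbf A=\begin{bmatrix}A&B\\0&0\end{bmatrix},\qquad \mathbf B=\begin{bmatrix}0\\I_m\end{bmatrix},\qquad \mathbf C=\begin{bmatrix}C&D\end{bmatrix}.$$
Its solutions with $y=0$ are the solutions of $\Delta$. For symbols, this reads
$$Ex'=H(\xi)x\iff \mathbf C(\xi)x=0\ \text{ and }\ x'-\mathbf A(\xi)x\in\operatorname{Im}\mathbf B.\tag{2}$$

**Definition 3.1 (hyperbolization).** Consider a square first-order system
$$\begin{aligned}
\partial_tx&=\mathbf A(\partial)x+\mathbf BF_1(\partial)(x,w)+K_1y+M_1(\partial)\psi,\\
\partial_tw&=F_2(\partial)(x,w)+M_2(\partial)\psi,\\
\partial_t\psi&=K_2y+M_3(\partial)\psi,
\end{aligned}\tag{3}$$
where $y=\mathbf C(\partial)x$, the $K_i$ are constant matrices, and the $F_i$ and $M_i$ are linear symbols. Let $\mathcal A(\xi)$ be its symbol. We call (3) a *hyperbolization* of $\Delta$ if the following hold.

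- **(H1)** $\mathcal A$ is strongly hyperbolic.
- **(H2)** There are a constant $c$ and $\mathcal A(\xi)$-invariant subspaces $\mathscr N(\xi)\subseteq\{\mathbf C(\xi)x=0,\ \psi=0\}$, $\xi\in\mathbb S$, such that every $x\in\mathscr V^*(\xi)$ extends to some $(x,w,0)\in\mathscr N(\xi)$ with $|w|\le c|x|$.

**Remark 3.2.** (i) The fields $w$ fix the gauge, and the fields $\psi$ are driven by the constraint violation. Condition (H2) says that every consistent initial value generates a solution of (3) with $y=0$ and $\psi=0$, hence a solution of $\Delta$. At each frequency, two solutions of $\Delta$ with the same initial value differ by a solution with values in $\mathscr R^*$. So (3) generates all solutions up to gauge.

(ii) If there are no nilpotent blocks, then $\operatorname{Im}\mathbf B=\ker E\subseteq\mathscr V^*$, and (2) gives $\mathbf A\mathscr V^*\subseteq\mathscr V^*$. Then (H2) is automatic, and the initial value of $w$ is arbitrary.

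(iii) If $E$ is injective, $w$ can be omitted. Every solution $x$ of $\Delta$ then gives the solution $(x,0)$ of (3).

(iv) The word is borrowed from [13], where a hyperbolization is symmetric and has no auxiliary fields. Our notion is the differential version of the extensions in [3], with gauge fixing added.

## 4. Relations between internal and external hyperbolicity

**Theorem 4.1 (hyperbolization).** *Let $\Delta$ have constant structure. The following are equivalent.*

1. *$\Delta$ has a hyperbolization.*
2. *The internal dynamics $J$ is strongly hyperbolic, and $\det(sI-J(\xi))$ is a polynomial in $(s,\xi)$.*

*If there are no nilpotent blocks, then $\det(sI-J(\xi))$ is always a polynomial. If condition 2 holds and $J$ is smoothly symmetrizable, then the hyperbolization can be chosen smoothly symmetrizable.*

For evolution equations with preserved constraints, the theorem says that a form of hyperbolic divergence cleaning is always available.

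**Corollary 4.2.** *Consider $\partial_tz=A(\partial)z$, $C(\partial)z=0$. Suppose that $C(\xi)$ has constant rank on $\mathbb S$ and that $\ker C(\xi)$ is $A(\xi)$-invariant. Then $A(\xi)|_{\ker C(\xi)}$ is strongly hyperbolic if and only if there is a strongly hyperbolic system of the form*
$$\partial_tz=A(\partial)z+M_1(\partial)\psi,\qquad \partial_t\psi=K_2C(\partial)z+M_3(\partial)\psi .$$

Both statements are proved in Section 6.3 from the next two results. The first constructs a nonlocal feedback and output injection.

**Proposition 4.3 (nonlocal Morse transformation).** *Let $\Delta$ have constant structure. There are pole-free symbols $F$ of degree $1$ and $K$ of degree $0$ such that $\tilde A=\mathbf A+\mathbf BF+K\mathbf C$ has the following properties.*

1. *$\tilde A\mathscr V^*\subseteq\mathscr V^*$.*
2. *$\det(sI-\tilde A)$ is the product of $\det(sI-J)$ and a homogeneous polynomial in $(s,\xi)$ that is monic in $s$.*
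3. *If $J$ is strongly hyperbolic, or smoothly symmetrizable, then so is $\tilde A$.*

The second removes the nonlocality. It needs no assumption on the structure of $\Delta$.

**Theorem 4.4 (localization).** *Let $F$ and $K$ be pole-free symbols of degrees $1$ and $0$. Suppose that $\tilde A=\mathbf A+\mathbf BF+K\mathbf C$ is strongly hyperbolic and leaves $\mathscr V^*$ invariant, and that $\chi(s,\xi)=\det(sI-\tilde A(\xi))$ is a polynomial. Then $\Delta$ has a hyperbolization with $K_1=0$ and $M_2=0$, and without $w$ if $m=0$. It can be chosen smoothly symmetrizable if $\tilde A$ is.*

These two results are proved in Sections 6.1 and 6.2. The idea of Theorem 4.4 is as follows. Let $\phi$ be a common denominator of $F$ and $K$. We construct strictly hyperbolic polynomials of the form $r=\chi\sigma+\phi\rho$, and pass each component of $Fx$ and $Ky$ through a filter
$$\frac{\phi\rho}{r}=1-\frac{\chi\sigma}{r}.$$
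The left-hand side shows that the filter cancels $\phi$. The right-hand side shows that it acts as the identity on waves annihilated by $\chi$.

**Example 4.5 (auxiliary fields are needed).** For $d=3$, consider
$$\partial_tb=-\operatorname{curl}e,\qquad \partial_te=\operatorname{curl}b,\qquad \partial_tv_{ij}=\partial_ib_j,\qquad \operatorname{div}b=0 .$$
Here $J^3=|\xi|^2J$, so $J$ is strongly hyperbolic and Corollary 4.2 applies.

A constant output injection adds $(k_b,k_e,K_v)\operatorname{div}b$ to the right-hand sides. For a unit vector $\xi\perp k_b$, the functional $\xi\cdot b$ vanishes on the range of the resulting symbol. If that symbol is diagonalizable, its kernel therefore contains a vector with $\xi\cdot b=1$. The $v$-equation gives $K_v=-\xi b^T$, so $\operatorname{Im}K_v=\mathbb R\xi$. This cannot hold for two independent vectors $\xi\perp k_b$. Hence no constant injection is strongly hyperbolic.

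**Example 4.6 (polynomiality is a real restriction).** For $d=2$, consider
$$\partial_tz_1=\partial_1z_1+\partial_1u,\qquad \partial_tz_2=\partial_2u,\qquad 0=\partial_1z_1+\partial_2z_2 .$$
The determinant of the pencil is $\xi_1\xi_2^2-s|\xi|^2$. For every $\xi\neq 0$ there is one nilpotent block of size two, and $J(\xi)=\xi_1\xi_2^2/|\xi|^2$. Thus $J$ is strongly hyperbolic, but by Theorem 4.1 there is no hyperbolization.

**Example 4.7 (constant structure cannot be dropped).** For $d=2$, consider
$$\partial_tz_1=\partial_1z_2,\qquad \partial_tz_2=\partial_tz_3=0,\qquad 0=\partial_1z_2-\partial_2z_3,\qquad 0=\partial_1z_3 .$$
The constraints imply $\xi_1z_2=0$, so $J(\xi)=0$ for all $\xi\ne0$. In a hyperbolization, the equations for $(z,\psi)$ would form a closed strongly hyperbolic system. Its resolvent estimate, applied to $(z,0)$, would give
$$|\operatorname{Im}s|\,|z|\le c\big(|(sI-A(\xi))z|+|C(\xi)z|\big).$$
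Take $\xi=(\varepsilon,1)$, $s=i\varepsilon^2$ and $z=(\varepsilon/s,1,\varepsilon)$. The left-hand side is at least $\varepsilon$ and the right-hand side is $O(\varepsilon^2)$. So there is no hyperbolization.

## 5. Hyperbolization of quasilinear PDAEs

Let $\Omega\subseteq\mathbb R^q\times\mathbb R^m$ be open. For $x=(z,u)$ with values in $\Omega$ and $\zeta\in\mathbb T^d$, consider
$$\Xi:\quad\begin{cases}\partial_tz=A(x,\partial)z+B(x,\partial)u+f(x),\\ \ \ \ 0=C(x,\partial)z+h(x).\end{cases}$$
Here $A(x,\partial)=\sum_jA_j(x)\partial_j$, the other operators are of the same kind, and all coefficients are smooth. For an arbitrary smooth function $x(t,\zeta)$, define the residuals
$$e=\partial_tz-A(x,\partial)z-B(x,\partial)u-f(x),\qquad y=C(x,\partial)z+h(x).$$
Freezing the coefficients of the principal part defines $\mathbf A$, $\mathbf C$ and $J$ as functions of $(x,\xi)$. We make three assumptions.

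- **(A1)** The numbers and sizes of the non-Jordan blocks are constant on $\Omega\times\mathbb S$.
- **(A2)** For every smooth $x(t,\zeta)$,
$$\partial_ty=S(x,\partial)y+C(x,\partial)e+S_0y+C_0e,\qquad R(x,\partial)y+R_0y=0.\tag{4}$$
Here $S$ and $R$ are linear symbols with smooth coefficients, and $S_0,C_0,R_0$ are smooth matrix functions of $x$ and its first derivatives. Moreover, $\ker R(x,\xi)=\operatorname{Im}C(x,\xi)$ for $\xi\ne0$.
- **(A3)** $J(x,\xi)$ is self-adjoint for an inner product that is smooth in $(x,\xi)$.

The identities (4) express the propagation of the constraints and the differential relations among them. They are of the kind used in [13, 1]. If $C(x,\xi)$ is onto, one takes $R=0$ and $R_0=0$. The evolution equations of $\Xi$ are not assumed to be hyperbolic.

**Theorem 5.1.** *Assume (A1)–(A3), and let $\Omega_0$ be open with compact closure in $\Omega$. There is a quasilinear system*
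$$\begin{aligned}
\partial_tx&=\mathbf A(x,\partial)x+(f(x),0)+\mathbf BF_1(x,\partial)(x,w)+M_1(x,\partial)\psi,\\
\partial_tw&=F_2(x,\partial)(x,w),\\
\partial_t\psi&=K_2(x)y+M_3(x,\partial)\psi,
\end{aligned}\tag{5}$$
*with coefficients smooth on $\Omega_0$, that has the following properties.*

1. *Its principal symbol has a symmetrizer that is smooth on $\Omega_0\times\mathbb S$.*
2. *Let $x^0:\mathbb T^d\to\Omega_0$ be smooth and satisfy the constraints, and let $w^0$ be smooth. Then (5) has a unique smooth solution for a short time with initial value $(x^0,w^0,0)$. It satisfies $y=0$ and $\psi=0$, so $x$ solves $\Xi$.*
3. *If $m=0$, then $w$ is absent. Smooth solutions of $\Xi$ with values in $\Omega_0$ are then determined by their initial values, with finite speed of propagation.*

Section 6.4 contains the proof.

## 6. Proofs of the results

### 6.1. Proof of Proposition 4.3

Let $\mathcal O$ be the ring of functions $a/b$ on $\mathbb S$, where $a,b$ are real polynomials and $b$ has no zero on $\mathbb S$. If a matrix $M$ over $\mathcal O$ has constant rank, then $M^+$ is also a matrix over $\mathcal O$ [10]. Indeed, write the characteristic polynomial of $M^TM$ as $\lambda^jc(\lambda)$, with $c(0)$ nowhere zero. Then
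$$M^+=g(M^TM)M^T,\qquad g(\lambda)=\frac{c(0)-c(\lambda)}{\lambda\,c(0)}.$$
In particular, the orthogonal projectors onto the kernel and the image of $M$ are matrices over $\mathcal O$.

Below, $\mathsf B=(E_{\mathsf B},H_{\mathsf B})$ runs through the distinct non-Jordan blocks of $\Delta_\xi$. The block $\mathsf B$ has $k_{\mathsf B}$ unknowns and multiplicity $\mu_{\mathsf B}$. Morphisms of pencils are defined in the Appendix.

*Step 1: spaces of morphisms.* The spaces $\operatorname{Hom}(\mathsf B,\Delta_\xi)$ and $\operatorname{Hom}(\Delta_\xi,\mathsf B)$ are kernels of matrices that are polynomial in $\xi$. They lie in fixed spaces $\mathcal U_{\mathsf B}$ and $\mathcal U'_{\mathsf B}$ of pairs of matrices, which we give the Frobenius inner product.

Their dimensions are constant. To see this, it suffices by additivity to consider the Jordan part $(I,J)$. The space $\operatorname{Hom}((I,J),\mathsf B)$ is isomorphic to the kernel of
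$$X\mapsto E_{\mathsf B}XJ-H_{\mathsf B}X .$$
After triangularizing $J$ over $\mathbb C$, this map is block triangular with diagonal blocks $\lambda E_{\mathsf B}-H_{\mathsf B}$. By (K3) these are all injective or all surjective. So the dimension depends only on the size of $J$, which is constant. The space $\operatorname{Hom}(\mathsf B,(I,J))$ is treated in the same way.

*Step 2: a canonical decomposition.* Pair $g=(X',Y')\in\operatorname{Hom}(\Delta_\xi,\mathsf B)$ with $f=(X,Y)\in\operatorname{Hom}(\mathsf B,\Delta_\xi)$ by
$$\langle g,f\rangle=\operatorname{tr}X'X+\operatorname{tr}Y'Y .$$
In a Kronecker decomposition of $\Delta_\xi$, the endomorphism $gf$ is a sum of compositions through the individual blocks. A composition through a block not isomorphic to $\mathsf B$ is not invertible. By (K3) it is nilpotent and has trace zero. A composition through a copy of $\mathsf B$ contributes a fixed positive multiple of the product of the scalar parts of its two factors. Hence the pairing has rank $\mu_{\mathsf B}$.

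Let $\mathcal M_{\mathsf B}$ and $\mathcal M'_{\mathsf B}$ be the orthogonal complements of the two kernels of the pairing, taken inside $\operatorname{Hom}(\mathsf B,\Delta_\xi)$ and $\operatorname{Hom}(\Delta_\xi,\mathsf B)$ respectively. They have dimension $\mu_{\mathsf B}$, and their orthogonal projectors are matrices over $\mathcal O$.

At a fixed $\xi$, choose dual bases of $\mathcal M_{\mathsf B}$ and $\mathcal M'_{\mathsf B}$. They assemble into morphisms
$$\bigoplus_{\mathsf B}\mathsf B^{\mu_{\mathsf B}}\xrightarrow{\ f\ }\Delta_\xi\xrightarrow{\ g\ }\bigoplus_{\mathsf B}\mathsf B^{\mu_{\mathsf B}} .$$
The diagonal components of $gf$ are isomorphisms, and no other component is. By (K4), $gf$ is invertible. Therefore
$$\Delta_\xi=\operatorname{Im}f\oplus\ker g.\tag{6}$$
By uniqueness of the **KCF**, $\ker g$ has only Jordan blocks. Its space of unknowns is
$$\mathscr Z=\bigcap_{\mathsf B}\ \bigcap_{(X',Y')\in\mathcal M'_{\mathsf B}}\ker X' ,$$
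and the orthogonal projector $\Pi_{\mathscr Z}$ is a matrix over $\mathcal O$.

Define $\Phi:\bigoplus_{\mathsf B}\mathcal U_{\mathsf B}\otimes\mathbb R^{k_{\mathsf B}}\to\mathbb R^n$ by first projecting each $\mathcal U_{\mathsf B}$ onto $\mathcal M_{\mathsf B}$ and then applying $(X,Y)\otimes v\mapsto Xv$. This is a matrix over $\mathcal O$. By (6), it is injective on $\bigoplus\mathcal M_{\mathsf B}\otimes\mathbb R^{k_{\mathsf B}}$, and $\mathbb R^n=\operatorname{Im}\Phi\oplus\mathscr Z$.

By (K2), $\mathscr R^*$ is the image under $\Phi$ of the summands of type $L$, and $\mathscr V^*=\mathscr R^*\oplus\mathscr Z$. In particular, these are smooth bundles.

*Step 3: the matrix $\tilde A$.* For $k=k_{\mathsf B}$, put
$$\varpi_k(s)=\prod_{i=1}^k\big(s-(k+1-2i)\big).$$
Start from the shift $(x_1,\dots,x_k)\mapsto(x_2,\dots,x_k,0)$. Change its last row if $\mathsf B$ has type $L$, and its first column otherwise, to obtain a companion matrix $A_{\mathsf B}$ of $\varpi_k$. This matrix has distinct real eigenvalues, and
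$$E_{\mathsf B}A_{\mathsf B}x=H_{\mathsf B}x\quad\text{whenever }H_{\mathsf B}x\in\operatorname{Im}E_{\mathsf B}.\tag{7}$$
Indeed, for type $L$ the last row does not occur in (7). For the other types, the condition on $x$ means $x_1=0$.

Define $\tilde A(\xi)$ for $\xi\in\mathbb S$ by
$$\tilde A\Phi=\Phi\bigoplus_{\mathsf B}(I\otimes A_{\mathsf B}),\qquad \tilde A\Pi_{\mathscr Z}=(E\Pi_{\mathscr Z})^+H\Pi_{\mathscr Z}.$$
In other words, $\tilde A$ acts as $A_{\mathsf B}$ on each copy of $\mathsf B$ in (6), and as $(E|_{\mathscr Z})^{-1}H$ on $\mathscr Z$. Since $[\Phi\ \ \Pi_{\mathscr Z}]$ is onto, $\tilde A$ is a matrix over $\mathcal O$.

The space $\mathscr V^*$ is a sum of summands of (6), which gives property 1. On $\operatorname{Im}\Phi$, the matrix $\tilde A$ is smoothly conjugate to the restriction of a constant real-diagonalizable matrix to an invariant subbundle. It is therefore smoothly symmetrizable there. On $\mathscr Z$ it is smoothly conjugate to $J$. This gives property 3.

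*Step 4: parity.* Let $\Sigma$ and $\Sigma'$ multiply the $i$-th unknown and the $i$-th equation of $\mathsf B$ by $(-1)^i$. Then
$$E_{\mathsf B}\Sigma=\Sigma'E_{\mathsf B},\qquad H_{\mathsf B}\Sigma=-\Sigma'H_{\mathsf B},\qquad \Sigma A_{\mathsf B}=-A_{\mathsf B}\Sigma .$$
The last identity holds because $\varpi_k(-s)=(-1)^k\varpi_k(s)$.

The maps $(X,Y)\mapsto(X\Sigma,Y\Sigma')$ and $(X',Y')\mapsto(\Sigma X',\Sigma'Y')$ carry the morphism spaces at $\xi$ to those at $-\xi$. They are isometries and preserve the pairing, so they also match the spaces $\mathcal M_{\mathsf B}$ and $\mathcal M'_{\mathsf B}$. Hence $\mathscr Z(-\xi)=\mathscr Z(\xi)$, and for $(X,Y)\in\mathcal M_{\mathsf B}(\xi)$,
$$\tilde A(-\xi)X\Sigma=X\Sigma A_{\mathsf B}=-\tilde A(\xi)X\Sigma .$$
Since $H$ is odd, it follows that $\tilde A(-\xi)=-\tilde A(\xi)$ on all of $\mathbb R^n$.

*Step 5: the symbols $F$ and $K$.* By (6) and (7), $E\tilde Ax=Hx$ on $H^{-1}\operatorname{Im}E=\ker\mathbf C$. The rank of $\mathbf C$ is the number of blocks of types $N$ and $L^p$ with $k\ge1$, so it is constant. Put
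$$F=\mathbf B^T\tilde A,\qquad K=(\tilde A-\mathbf A-\mathbf BF)\mathbf C^+ .$$
By (2), $\tilde A-\mathbf A-\mathbf BF$ vanishes on $\ker\mathbf C$. Therefore $\tilde A=\mathbf A+\mathbf BF+K\mathbf C$.

The matrices $F$ and $K$ are over $\mathcal O$, with $F$ odd and $K$ even. Write an entry $a/b$ with the even positive denominator $b(\xi)^2b(-\xi)^2$, and replace the numerator by its odd or even part, respectively. Multiplying monomials by powers of $|\xi|^2$ makes numerator and denominator homogeneous. This extends $F$ and $K$ to pole-free symbols of degrees $1$ and $0$. Finally,
$$\det(sI-\tilde A)=\det(sI-J)\prod_{\mathsf B}\Big(|\xi|^{k_{\mathsf B}}\varpi_{k_{\mathsf B}}(s/|\xi|)\Big)^{\mu_{\mathsf B}} .$$
The factors in the product are polynomials, by the parity of $\varpi_k$. This gives property 2. ∎

### 6.2. Proof of Theorem 4.4

We first construct the filters. Obtaining real roots from rapidly decreasing coefficients is a classical device; see [16].

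**Lemma 6.1.** *Let $\phi$ be a homogeneous polynomial of degree $2\kappa\ge2$ that is positive on $\mathbb S$, and put $\nu=\kappa+n$. There are real homogeneous polynomials*
$$r_i(s,\xi)=s^n\sigma_i(s,\xi)+\phi(\xi)\rho_i(s,\xi),\qquad i=1,2,\dots,$$
*of degree $2\nu$, with $\sigma_i$ and $\rho_i$ homogeneous and $\sigma_i$ monic in $s$, such that for every $\xi\in\mathbb S$ the roots of the $r_i(\cdot,\xi)$ are real, nonzero, simple, and different for different $i$.*

*Proof.* Put $\alpha_j=|\xi|^{2j}$ for $j<\kappa$ and $\alpha_j=\phi\,|\xi|^{2j-2\kappa}$ for $j\ge\kappa$. Define
$$r(s,\xi)=\sum_{j=0}^{\nu}(-1)^j\delta^{j^2}\alpha_j(\xi)\,s^{2\nu-2j}.$$
The terms with $j<\kappa$ are divisible by $s^n$, and the others are divisible by $\phi$. For $0\le k\le\nu$,
$$r(\delta^k,\xi)=\delta^{2k\nu-k^2}\sum_{j}(-1)^j\delta^{(j-k)^2}\alpha_j(\xi).$$
Fix $\delta\in(0,1)$ so small that this has sign $(-1)^k$ on $\mathbb S$ for all such $k$. Then $r(\cdot,\xi)$ has $\nu$ distinct roots in $(\delta^\nu,1)$. It is even in $s$, so its other roots are their negatives.

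Take $r_i(s,\xi)=r(s,\delta^{i\nu}\xi)$. It has the required form, and the moduli of its roots lie in $(\delta^{(i+1)\nu},\delta^{i\nu})$. ∎

*Step 1: a compensator of higher order.* Let $\phi$, of degree $2\kappa\ge2$, be a common denominator of $F$ and $K$. Let $\Gamma_1,\dots,\Gamma_{m+n}$ be the rows of
$$\Gamma=\begin{bmatrix}F\\K\mathbf C\end{bmatrix},\qquad\text{so that}\qquad \tilde A=\mathbf A+[\mathbf B\ \ I_n]\,\Gamma .$$
For a small $\varepsilon>0$ and $1\le i\le m+n$, write
$$\chi(s,\varepsilon\xi)\,\sigma_i+\phi\rho_i=s^{2\nu}+\sum_{k=1}^{2\nu}a_{i,k}(\xi)s^{2\nu-k},\qquad \rho_i=\sum_{k=1}^{2\nu}b_{i,k}(\xi)s^{2\nu-k}.$$
The polynomials $a_{i,k}$ and $b_{i,k}$ are homogeneous of degrees $k$ and $k-2\kappa$. A polynomial of negative degree is understood to be zero.

Introduce scalar variables $\eta_{i,k}$, $1\le k\le2\nu$, and set $\eta_{i,2\nu+1}=0$. Let $\mathcal A^0(\xi)$ be the matrix of the linear system
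$$\begin{aligned}
\dot x&=\varepsilon\mathbf Ax+[\mathbf B\ \ I_n]\,(\eta_{i,1})_{i=1}^{m+n},\\
\dot\eta_{i,k}&=\eta_{i,k+1}-a_{i,k}\eta_{i,1}+\varepsilon b_{i,k}\,\phi\Gamma_ix .
\end{aligned}\tag{8}$$
All its entries are polynomials in $\xi$.

We put the variables with $i\le m$ in the *$w$-group* and the others in the *$\psi$-group*. For $i>m$ we have $\phi\Gamma_ix=(\phi Ky)_{i-m}$, where $y=\mathbf Cx$ and $\phi K$ is polynomial. Thus (8) has the following form:

- **(P1)** The equations of the $w$-group involve only that group and $x$. The equations of the $\psi$-group involve only that group and $y$. The equation for $x$ is $\dot x=\varepsilon\mathbf Ax$ plus terms in the two groups, and the $w$-group enters it through $\mathbf B$.

Give $x$ weight $0$, $y$ weight $1$, and $\eta_{i,k}$ weight $k$. Then we also have:

- **(P2)** In the equation for a variable of weight $k$, the coefficient of a quantity of weight $k'$ is a homogeneous polynomial of degree $1+k-k'$.

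*Step 2: the spectrum of $\mathcal A^0$.* Put $T=\varepsilon\tilde A$, and define row vectors
$$W_{i,k+1}=\varepsilon\Gamma_i\Big(T^k+\sum_{j=1}^k(a_{i,j}-\phi b_{i,j})T^{k-j}\Big),\qquad 0\le k\le2\nu .$$
The characteristic polynomial of $T$ is $\chi(s,\varepsilon\xi)$. By the Cayley–Hamilton theorem,
$$W_{i,2\nu+1}=\varepsilon\Gamma_i\,\chi(T,\varepsilon\xi)\,\sigma_i(T,\xi)=0 .$$
The definition also gives
$$W_{i,k}T=W_{i,k+1}-a_{i,k}W_{i,1}+\varepsilon b_{i,k}\phi\Gamma_i .$$
Hence the graph $\{\eta_{i,k}=W_{i,k}x\}$ is invariant under $\mathcal A^0$. In the coordinate $x$ on this graph, $\mathcal A^0$ acts as $\varepsilon\mathbf A+\varepsilon[\mathbf B\ \ I_n]\Gamma=T$. Consequently,
$$\det(sI-\mathcal A^0)=\chi(s,\varepsilon\xi)\,\theta_\varepsilon(s,\xi),$$
where $\theta_\varepsilon$ is real and monic in $s$, with coefficients continuous in $(\varepsilon,\xi)$.

At $\varepsilon=0$, the matrix of (8) is block triangular. Its diagonal blocks are the $n\times n$ zero matrix and the companion matrices of the $r_i$. So $\theta_0=r_1\cdots r_{m+n}$, whose roots are real, simple and nonzero.

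By compactness of $\mathbb S$, we can fix $\varepsilon>0$ such that, for all $\xi\in\mathbb S$, the roots of $\theta_\varepsilon$ are real, simple, and larger in modulus than every eigenvalue of $T$. Their eigenprojections are smooth. The whole space is therefore the smooth direct sum of the graph and of real eigenlines. It follows that $\mathcal A^0$ is strongly hyperbolic, and that it is smoothly symmetrizable if $\tilde A$ is.

The part of the graph lying over $\mathscr V^*$ is invariant, because $T\mathscr V^*\subseteq\mathscr V^*$. For $x\in\mathscr V^*$ we have $\mathbf CT^jx=0$ for all $j\geq 0$, so $y$ and the $\psi$-group vanish on this part. The rows $W_{i,k}$ are bounded on $\mathbb S$. Thus $\mathcal A^0$ satisfies (H2).

*Step 3: reduction to first order.* We lower the weights by introducing potentials, and we give the superfluous components of the potentials their own speed. A dual device, based on the curl operator, is used for first-order reductions in [14].

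On the exterior algebra $\bigwedge\mathbb R^d$, let $\gamma(\xi)$ be the sum of exterior and interior multiplication by $\xi$. It is a symmetric linear symbol with $\gamma^2=|\xi|^2I$. It preserves the plane spanned by $1$ and $\xi$, and hence also the orthogonal complement of that plane. Its compression $\gamma_+$ to the forms of positive degree is therefore symmetric and satisfies
$$\gamma_+(\xi)\xi=0,\qquad \gamma_+(\xi)^2=|\xi|^2I\ \text{ on }\xi^\perp .$$

Let $\mathcal A$ be a system satisfying (P1), (P2), (H1) and (H2). Suppose that its largest weight is $k\ge1$, and let $\eta$ be a scalar variable of that weight. By (P2), every coefficient in the equation for $\eta$ has positive degree. We can therefore write that equation as
$$\dot\eta=\sum_j\xi_j\ell_j,$$
where the $\ell_j$ are linear expressions in the same quantities, with homogeneous polynomial coefficients of one degree less.

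Replace $\eta$ by a variable $\omega\in\bigwedge^{\ge1}\mathbb R^d$ of weight $k-1$ in the same group. Substitute $\eta=\langle\xi,\omega\rangle$ everywhere, including in the $\ell_j$, and impose
$$\dot\omega=\sum_j\ell_j\,\mathbf e_j+c\,\gamma_+(\xi)\omega .$$
Here $\mathbf e_j$ is the standard basis of $\mathbb R^d=\bigwedge^1\mathbb R^d$, and the constant $c$ exceeds the spectral radius of $\mathcal A(\xi)$ for all $\xi\in\mathbb S$. The new system $\mathcal A'$ satisfies (P1) and (P2).

To check (H1), let $\pi(\xi)$ map $\omega$ to $\langle\xi,\omega\rangle$ and fix all other variables. For $\xi\in\mathbb S$ this map is onto, and $\pi\mathcal A'=\mathcal A\pi$. On $\ker\pi$, the matrix $\mathcal A'$ acts as $c\gamma_+$, which is symmetric with square $c^2I$. Put
$$\iota=(\mathcal A'^2-c^2I)\,\pi^+(\mathcal A^2-c^2I)^{-1}.$$
This map is smooth on $\mathbb S$, and $\pi\iota=I$. The range of $\mathcal A'\pi^+-\pi^+\mathcal A$ lies in $\ker\pi$, so it is annihilated by $\mathcal A'^2-c^2I$. Hence $\mathcal A'\iota=\iota\mathcal A$.

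It follows that $\mathcal A'$ is smoothly conjugate to $\mathcal A\oplus c\gamma_+|_{\xi^\perp}$. So (H1) is preserved, and so is smooth symmetrizability.

To check (H2), let $\mathscr N'$ consist of the vectors in $\pi^{-1}\mathscr N$ whose $\psi$-group vanishes. We have $y=0$ on $\mathscr N'$, so (P1) shows that $\mathscr N'$ is invariant. The map $\pi^+$ replaces $\eta$ by $\omega=\eta\xi$. It is an isometry and maps $\mathscr N$ into $\mathscr N'$ without changing $x$. So (H2) is preserved.

Each step replaces one variable by finitely many of smaller weight. After finitely many steps, all variables have weight zero. By (P2), their coefficients are then linear in $\xi$, and the coefficients of $y$ are constant.

Finally, divide the resulting matrix by $\varepsilon$. This does not affect (H1), (H2) or symmetrizability. By (P1), we obtain the symbol of a system (3) with $K_1=0$ and $M_2=0$. The $w$-group is empty if $m=0$. ∎

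### 6.3. Proofs of Theorem 4.1 and Corollary 4.2

*Sufficiency.* If condition 2 holds, the symbols given by Proposition 4.3 satisfy the hypotheses of Theorem 4.4. This proves condition 1 and the statement on smooth symmetrizers.

*Necessity.* Suppose that (3) is a hyperbolization. Let $\mathscr M$ be the projection of $\mathscr N$ to the $x$-space. For $U=(x,w,0)\in\mathscr N$, the first component $x'$ of $\mathcal AU$ lies in $\mathscr M$, and $Ex'=Hx$ by (2). Hence $H\mathscr M\subseteq E\mathscr M$, so $\mathscr M\subseteq\mathscr V^*$.

By (H2), the map $U\mapsto[x]$ sends $\mathscr N$ onto $\mathscr V^*/\mathscr R^*$, with uniformly bounded lifts. It intertwines $\mathcal A$ and $J$. Therefore $\|e^{itJ}\|\le c'\|e^{it\mathcal A}\|$, and $J$ is strongly hyperbolic.

The same map shows that $\det(sI-J(\xi))$ divides $\det(sI-\mathcal A(\xi))$ for each $\xi\ne0$. By property 2 of Proposition 4.3, the first polynomial has coefficients in $\mathbb R(\xi)$. It is thus a monic factor over $\mathbb R(\xi)$ of a monic polynomial over $\mathbb R[\xi]$. By Gauss's lemma, its coefficients lie in $\mathbb R[\xi]$.

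*No nilpotent blocks.* By Remark 3.2(ii), $J$ is then induced by $\mathbf A$. So $\det(sI-J)$ divides $\det(sI-\mathbf A)$, and Gauss's lemma applies again.

*The corollary.* Since $E$ is injective, there are no blocks of types $L$ and $N$. Since $\mathscr V^*=\mathscr V_1=\ker C$, each block of type $L^p$ has $k\le1$. There are $p$ such blocks, and $\operatorname{rank}C$ of them have $k=1$. The structure is therefore constant, and $J=A|_{\ker C}$. Theorem 4.4 gives a hyperbolization of the stated form. The converse follows from Theorem 4.1 and Remark 3.2(ii). ∎

### 6.4. Proof of Theorem 5.1

We use three known facts about first-order systems with smooth coefficients and a smooth symmetrizer.

- **(S1)** A quasilinear system of this kind on $\mathbb T^d$ has a unique smooth solution for a short time, for all smooth initial data [21, Chapter 16].
- **(S2)** The $L^2$ energy estimate holds for linear systems of this kind, including pseudo-differential ones with arbitrary terms of order zero [21, Chapter 16].
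- **(S3)** Linear differential systems of this kind have local uniqueness and finite speed of propagation [19].

*Step 1: construction.* Comparing the second derivatives of $x$ in the first identity of (4) gives $CA=SC$ and $CB=0$. Since $\mathbf C=[C\ \ 0]$, we get
$$\mathbf C\mathbf A=S\mathbf C,\qquad \mathbf C\mathbf B=0.\tag{9}$$
Thus $\mathscr V^*=\ker\mathbf C\supseteq\ker E$, and there are no nilpotent blocks. By Theorem 4.1, $\det(sI-J(x,\xi))$ is a polynomial in $(s,\xi)$ for each $x$.

Repeat Section 6.1 with the following ring in place of $\mathcal O$: the quotients $a/b$ of polynomials in $\xi$ with coefficients smooth in $x$, where $b$ has no zero on $\Omega\times\mathbb S$. By (A1), all the ranks used there are constant. We obtain $F$, $K$ and $\phi$ depending smoothly on $x$. By (A3), $\tilde A$ has a symmetrizer that is smooth in $(x,\xi)$. Its characteristic polynomial $\chi$ is smooth and polynomial of fixed degree in $(s,\xi)$, so its coefficients are smooth in $x$.

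In Section 6.2, choose $\delta$, $\varepsilon$ and the constants $c$ uniformly on the compact set $\overline{\Omega}_0\times\mathbb S$. Use a fixed linear rule to write polynomials in the form $\sum_j\xi_j\ell_j$. This produces a symbol $\mathcal A(x,\xi)$ with a smooth symmetrizer. Inserting $f$ and the full residual $y$ gives (5) and proves property 1.

*Step 2: propagation of the constraints.* By (S1), system (5) has a unique smooth local solution with the given initial value. Along it, $e=[I_q\ \ 0]M_1(x,\partial)\psi$. Put
$$V=\Big(y,\ i\big(1-\textstyle\sum_j\partial_j^2\big)^{1/2}\psi\Big).$$
By (4) and (5),
$$\partial_tV=i\operatorname{Op}(\mathcal S)V+\mathcal L_0V,\qquad
\mathcal S=\begin{bmatrix}S&\mathbf CM_1/|\xi|\\ |\xi|K_2&M_3\end{bmatrix},\tag{10}$$
where $\mathcal L_0$ has order zero. All symbols are evaluated along the solution and cut off near $\xi=0$.

Let
$$\Theta=\begin{bmatrix}\mathbf C&0&0\\0&0&|\xi|I\end{bmatrix}.$$
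This matrix has constant rank, and (9) gives $\Theta\mathcal A=\mathcal S\Theta$. Take the orthogonal complement of $\ker\Theta$ with respect to the symmetrizer of $\mathcal A$. It is $\mathcal A$-invariant, and $\Theta$ maps it isomorphically onto $\operatorname{Im}\Theta$. Hence $\mathcal S|_{\operatorname{Im}\Theta}$ has a smooth symmetrizer.

Let $\Pi$ be the orthogonal projector onto $\operatorname{Im}\Theta$. Then $\mathcal S\Pi=\mathcal S|_{\operatorname{Im}\Theta}\oplus0$ also has a smooth symmetrizer.

By (A2), $I-\Pi=\operatorname{diag}(R^+R,0)$. Up to a term of order zero in $V$, the expression $\operatorname{Op}(\mathcal S(I-\Pi))V$ is therefore an operator of order zero applied to $R(x,\partial)y=-R_0y$. So (10) remains valid with $\mathcal S\Pi$ in place of $\mathcal S$ and a different $\mathcal L_0$.

Since $V(0)=0$, (S2) gives $V=0$. Thus $y$, $\psi$ and $e$ vanish, which proves property 2.

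*Step 3: uniqueness and finite speed.* If $m=0$, each solution $x$ of $\Xi$ with values in $\Omega_0$ gives the solution $(x,0)$ of (5). The difference of two such solutions satisfies a homogeneous linear system with smooth coefficients. Its principal symbol is $\mathcal A$ evaluated along one of them. Property 3 now follows from (S2) and (S3). ∎

## 7. Conclusion

For a PDAE of constant structure, the existence of a local strongly hyperbolic formulation is decided by its internal dynamics. That dynamics must be strongly hyperbolic and must have a polynomial dispersion relation. Gauge freedom and constraints create no further obstruction, because the required feedback and output injection can be realized by differential compensators. Under (A1)–(A3), the same construction applies to quasilinear systems.

The construction uses many auxiliary fields, whose speeds exceed the physical ones, and it depends on the choice of time direction. It does not address the least number of such fields, covariance, or boundary conditions. Example 4.7 shows that systems of nonconstant structure require an additional condition, which we have not determined.

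## Appendix

**Kronecker canonical form** [12]. With the convention $x_0=x_{k+1}=0$, each non-Jordan block is a DAE in the unknowns $x_1,\dots,x_k$ whose $i$-th equation is $\dot x_i=x_{i+1}$.

| Type | Equations | Size |
|---|---|---|
| $L$ (underdetermined) | $1\le i\le k-1$ | $k\ge1$ |
| $N$ (nilpotent) | $0\le i\le k-1$ | $k\ge1$ |
| $L^p$ (overdetermined) | $0\le i\le k$ | $k\ge0$ |

A *morphism* $(E,H)\to(E',H')$ is a pair of matrices $(X,Y)$ with $E'X=YE$ and $H'X=YH$. We use the following standard facts.

- **(K1)** Every real pair $(E,H)$ is isomorphic to a direct sum of the blocks above and of pairs $(I,J_\alpha)$, where the $J_\alpha$ are real Jordan blocks. The summands are indecomposable and unique up to order [12].
- **(K2)** In any such decomposition, $\mathscr V^*$ is the sum of the spaces of unknowns of the $L$-blocks and the Jordan blocks. Similarly, $\mathscr W^*$ is the sum of those of the $L$-blocks and the $N$-blocks [5].
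- **(K3)** For a non-Jordan block $\mathsf B$, the matrix $\lambda E_{\mathsf B}-H_{\mathsf B}$ has full rank for every $\lambda\in\mathbb C$. The endomorphism algebra of $\mathsf B$ is $\mathbb R$ for types $L$ and $L^p$, and $\mathbb R[t]/(t^k)$ for type $N$. So every endomorphism is a scalar plus a nilpotent one.
- **(K4)** For a finite direct sum of indecomposable pairs, the endomorphisms none of whose components is an isomorphism form the Jacobson radical of the endomorphism algebra [4, Appendix A.3]. Adding such an endomorphism to an automorphism gives an automorphism.
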